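# Stochastic Steady States of Optimally Harvested Resources without Monotone Growth

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Brock and Mirman (1972) proved that an optimally managed capital stock settles into a single stationary distribution, whatever its initial value. Mendelssohn and Sobel (1980) placed growth, fishery, and reservoir models in one framework with two features that resources require. Utility may depend on the stock as well as the harvest, and next period's stock may fall when more is left behind. They described optimal policies in that generality, but their uniqueness results for stationary distributions take irreducibility as a hypothesis. This paper asks when optimal management itself produces a unique steady state.

Let $x_t$ be the stock in period $t$, and let $y_t\in[0,x_t\wedge b]$ be the *escapement*, the part that is not harvested. Here $b>0$ is fixed and $\wedge$ denotes the minimum. The stock evolves by

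$$x_{t+1}=s(y_t,D_t),\tag{1.1}$$

where $D_1,D_2,\dots$ are independent copies of a shock $D$. The manager maximizes $E\sum_{t\ge1}\alpha^{t-1}G(x_t,y_t)$, where $0<\alpha<1$.

The main results concern the following class of models, defined precisely in Section 3.

- Utility is concave, supermodular, nonnegative, and strictly decreasing in escapement.
- Each growth curve is bounded and concave up to its mode, with mild strictness conditions. Beyond the mode it need only be continuous and nonincreasing. The mode may be random.
- Next period's stock has an atomless law on an interval, and these laws overlap for nearby escapements. The interval may be arbitrarily short.

For differentiable $G$, we prove that *there is at most one stationary distribution other than extinction, for every such growth law and every discount factor, if and only if the marginal rate of substitution $-G^{[2]}/G^{[1]}$ is nondecreasing along rays from the origin* (Theorem 6.2). Under this condition, if such a distribution exists, the law of the process converges to a mixture of it and extinction. The weight on survival is positive from every positive stock (Theorem 6.1). The condition holds whenever utility depends only on the harvest, and the growth laws include Ricker's (1954) curve with random parameters.

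Some restriction on the noise is needed. For every discount factor there is a concave model with a three-valued shock, and utility depending only on the harvest, that has infinitely many stationary distributions (Theorem 7.1).

Superscripts $[1]$ and $[2]$ denote partial derivatives, $w'_-$ and $w'_+$ are one-sided derivatives, and $\partial w$ is the superdifferential of a concave function $w$.

## 2. New Features of the Results

The results go beyond earlier work in four ways. First, growth need not be monotone. An increasing production function is assumed by Brock and Mirman (1972), Nishimura and Stachurski (2005), Kamihigashi (2007), and Mitra and Roy (2023). The general methods of Hopenhayn and Prescott (1992) and Kamihigashi and Stachurski (2026) require transitions that preserve order. If the mode does not depend on the shock, the declining branch is never used; this is the idea behind Theorem 4.4 of Mendelssohn and Sobel. With a random mode that reduction fails, and optimal transitions can reverse order.

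Second, the optimization problem need not be concave, so the optimal policy may jump. Nishimura, Rudnicki, and Stachurski (2006) obtain stability in nonconcave models from shocks with unbounded support. Here the shocks may be small, and irreducibility is derived from optimality. Hening (2021) treats harvesting in the stochastic Ricker model under the different criterion of long-run yield.

Third, the condition on utility is exact. Stock effects have been known to create multiple steady states since Kurz (1968). The ray condition is essentially the balanced growth complementarity of Nyarko and Olson (1994), who showed it sufficient for increasing concave growth; see also Olson and Roy (2006). We show that it remains sufficient without either property of the declining branch, and that it is necessary. We also give it a form that needs no derivatives and allows corner solutions.

Finally, Section 8 treats concave nonmonotone growth in an arbitrary stationary ergodic environment, when utility does not depend on the stock. Donaldson and Mehra (1983) and Foss et al. (2018) require monotone transitions, together with a monotone or regenerative environment.

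Comparing marginal conditions at the ends of invariant sets is Brock and Mirman's method. Separating shocks by the sign of the slope of growth is suggested by Mendelssohn and Sobel's proof of their Theorem 4.3. Section 7 builds a model around prescribed dynamics, as Boldrin and Montrucchio (1986) do. Its rare shock plays the role of the wealth effect in Majumdar and Mitra (1994).

## 3. Assumptions

Let $K=\{(x,y):0\le y\le x\}$, $X=[0,\bar x]$, and $Y=[0,b]$. The function $s$ is continuous in $y\in Y$, is measurable in $d$, and takes values in $X$. Initial stocks lie in $X$. Call the stock *isolated* if $s(0,D)=0$ almost surely. Let $Y^o=(0,b]$ in that case, and $Y^o=Y$ otherwise. Each result names the assumptions that it uses from this list.

**(3.1)** $G$ is continuous, concave, nonnegative, and supermodular on $K$, and is strictly decreasing in $y$.

**(3.2)** If $z=(x,y)$ and $z'=(x',y')$ are in $K$, $y\le y'$, and $G(z')\le G(z)$, then $G(\lambda z')\le G(\lambda z)$ for all $\lambda\ge1$.

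**(3.3)** There are a constant $m_0>0$ and modes $m(d)\in[m_0,b]$ such that $s(\cdot,d)$ is concave and strictly increasing on $[0,m(d)]$ and nonincreasing on $[m(d),b]$. The ratio $s(y,d)/y$ is strictly decreasing on $(0,m(d)]$. With $\hat s(y,d)=s(y\wedge m(d),d)$, the function $E\hat s(\cdot,D)$ is strictly concave on $Y$.

**(3.4)** For each $d$, $s(\cdot,d)$ is concave on $Y$.

**(3.5)** Each point of $Y^o$ has a neighborhood on which the laws of $s(y,D)$ dominate a common nonzero measure.

**(3.6)** For each $y\in Y^o$, the law of $s(y,D)$ is atomless and its support is an interval.

Assumption (3.2) is the ray condition. Under (3.1), it holds for $G=g(x-y)$ and for every homothetic $G$, such as $(x-y)^{1/2}x^{1/3}$. The strictness conditions in (3.3) hold if the ascending branches are strictly concave and $b$ is the essential supremum of $m(D)$. The bound $b$ is then no restriction, since an escapement beyond every mode is never optimal.

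A nonnegative concave function on a convex cone is nondecreasing in each direction of the cone. Thus (3.1) gives

$$G(z+z')\ge G(z),\qquad z,z'\in K.\tag{3.7}$$

In particular, $G(x+t,y)>G(x+t,y+t)\ge G(x,y)$ for $t>0$, so $G$ is strictly increasing in $x$.

## 4. Optimal Policies

Under (3.1) and (3.3), the usual contraction argument gives a continuous value function satisfying

$$f(x)=\max_{0\le y\le x\wedge b}\{G(x,y)+W(y)\},\qquad W(y)=\alpha Ef(s(y,D)).\tag{4.1}$$

We use (4.1) to define $f$ on all of $[0,\infty)$, where it is strictly increasing. By supermodularity the smallest maximizer is nondecreasing in $x$ (Topkis 1978). Throughout, $A(x)$ denotes a nondecreasing selection of maximizers.

If (3.4) also holds, then $f$ is concave. On any nondegenerate subinterval of $Y$, $\hat s(\cdot,D)$ fails to be affine with positive probability. When it does, so do $s(\cdot,D)$ and $f(s(\cdot,D))$. Hence $W$ is strictly concave, and $A$ is unique and continuous.

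The *envelope model* has growth function $\hat s$ in place of $s$. It satisfies (3.4) even when the original model does not. Its objects carry hats.

**LEMMA 4.1.** *Assumptions (3.1) and (3.3) imply $A\le\hat A$. This remains true if the envelope model has a discount factor $\hat\alpha\in[\alpha,1)$.*

*Proof.* Start value iteration from zero in both models, and suppose that $\hat f_n-f_n$ is nondecreasing. Then

$$\hat\alpha\hat f_n(\hat s(y,d))-\alpha f_n(s(y,d))$$

is nondecreasing in $y$. Indeed, $s=\hat s$ is increasing on $[0,m(d)]$, while beyond $m(d)$ the function $\hat s$ is constant and $s$ is nonincreasing. So $\hat W_n-W_n$ is nondecreasing.

The maximand is therefore supermodular in $x$, $y$, and the index of the model. Maximization over $y$ preserves this property (Topkis 1978), so $\hat f_{n+1}-f_{n+1}$ is nondecreasing. In the limit $\hat W-W$ is nondecreasing. If $A(x)>\hat A(x)$, then $A(x)$ would be a second maximizer in the envelope model, which is impossible. ∎

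**LEMMA 4.2.** *Assume (3.1), (3.3), and (3.4). If $x>0$, $y=A(x)$, and $p\in\partial f(x)$, there is $q\in\partial W(y)$ with $(p,-q)\in\partial G(x,y)$. Moreover, even without (3.4),*

$$P\{m(D)\ge A(x)\}>0,\qquad x\ge0.\tag{4.2}$$

*Proof.* Extend $G$ and $W$ by $-\infty$ outside their domains. Since

$$G(x',y')+W(y')\le f(x')\le f(x)+p(x'-x),$$

the vector $(p,0)$ is a supergradient of $G+W$ at $(x,y)$. The sum rule (Rockafellar 1970, Theorem 23.8) provides $q$.

If $y>0$, then $G(x,y)<G(x,0)\le G(x,y)+qy$, so $W'_-(y)\ge q>0$. This is impossible if $m(D)<y$ almost surely, which proves (4.2) under (3.4). In general, apply this to $\hat A$ and use Lemma 4.1. ∎

The next lemma is the only place where the ray condition is used directly.

**LEMMA 4.3.** *Assume (3.1) and (3.2). Let $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$ be in $K$, with $\tilde x>0$, $\tilde y<y$, and $\tilde y/\tilde x<y/x$. If $(p,-q)\in\partial G(z)$, $(\tilde p,-\tilde q)\in\partial G(\tilde z)$, and $0<p\le\tilde p$, then $q/p\ge\tilde q/\tilde p$.*

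*Proof.* Suppose that $\sigma=q/p$ is less than $\tilde\sigma=\tilde q/\tilde p$. Let $\theta=(x-\tilde x)/(y-\tilde y)$. The supergradient inequalities give

$$p(\theta-\sigma)\le\frac{G(z)-G(\tilde z)}{y-\tilde y}\le\tilde p(\theta-\tilde\sigma)<\tilde p(\theta-\sigma).$$

Hence $\theta>\sigma$ and $G(z)>G(\tilde z)$. Also $G(\tilde z)>G(\tilde x,\tilde x)\ge G(0)$. So $G(\lambda z)=G(\tilde z)$ for some $\lambda\in(0,1)$.

We claim that $\lambda y>\tilde y$. Otherwise let $\kappa=\lambda y/\tilde y\le1$. The point $\kappa\tilde z$ has the same escapement as $\lambda z$ and a larger stock, so $G(\tilde z)\ge G(\kappa\tilde z)>G(\lambda z)$, a contradiction.

Now (3.2), applied to $\tilde z$ and $\lambda z$ with the factor $1/\lambda$, gives $G(z)\le G(\tilde z/\lambda)$. Let $\zeta=(\lambda x-\tilde x)/(\lambda y-\tilde y)$. The supergradient inequality at $\tilde z$, evaluated at $\lambda z$, gives $\zeta\ge\tilde\sigma$. The one at $z$, evaluated at $\tilde z/\lambda$, gives $\zeta\le\sigma$. This contradicts $\sigma<\tilde\sigma$. ∎

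## 5. Absence of Traps

A closed set $S$ of stocks is *invariant* if $s(A(x),D)\in S$ almost surely for each $x\in S$. Invariant sets of escapements are defined in the same way. A chain is *Feller* if its transition operator preserves continuous functions. For a Feller chain, the closure of the union of the supports of its laws at all dates is invariant.

Let

$$B(x)=\{d:m(d)\ge A(x)\}$$

be the set of shocks for which the optimal escapement is on the ascending branch. It shrinks as $x$ increases, and it has positive probability by (4.2). Call $x$ a *floor* if $s(A(x),d)\ge x$ for almost every $d\in B(x)$. The other shocks may take the stock far below a floor.

**LEMMA 5.1.** *Assume (3.1)–(3.4). If $x$ is a floor and $0<\tilde x<x$, then $P\{s(A(\tilde x),D)>\tilde x\}>0$.*

*Proof.* Let $y=A(x)$, $\tilde y=A(\tilde x)$, and $B=B(x)$. Suppose the conclusion fails. Then for almost every $d\in B$,

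$$s(\tilde y,d)\le\tilde x<x\le s(y,d).\tag{5.1}$$

So $\tilde y<y$. Also $\tilde y/\tilde x<y/x$. This is clear if $\tilde y=0$, and otherwise it follows from

$$x/y\le s(y,d)/y<s(\tilde y,d)/\tilde y\le\tilde x/\tilde y.$$

Put $p=f'_-(x)$ and $\tilde p=f'_+(\tilde x)$, so that $0<p\le\tilde p<\infty$. Take $q$ and $\tilde q$ from Lemma 4.2. Let $\phi(\cdot)=f(s(\cdot,d))$, which is concave.

For almost every $d\in B$, (5.1) and the concavity of $f$ give

$$\phi'_-(y)/p\le s'_-(y,d)\le s'_+(\tilde y,d)\le\phi'_+(\tilde y)/\tilde p.$$

For $d\notin B$ we have $\phi'_-(y)\le0$, and therefore

$$\phi'_-(y)/p\le\phi'_-(y)/\tilde p\le\phi'_+(\tilde y)/\tilde p.$$

In each case the outer inequality is strict when $s(\cdot,d)$ is not affine on $[\tilde y,y]$, and this event has positive probability.

Derivatives and expectations commute by monotone convergence. The expectations are finite because $q\le W'_-(y)\le W'_+(\tilde y)\le\tilde q$. Thus

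$$q/p\le W'_-(y)/p<W'_+(\tilde y)/\tilde p\le\tilde q/\tilde p,$$

contrary to Lemma 4.3. ∎

The following theorem requires no smoothness of the distribution of shocks.

**THEOREM 5.1.** *Assumptions (3.1)–(3.4) imply that there is a largest floor $x^*$, and that:*

(i) *$x^*$ is in the support of $s(A(x^*),D)$;*

(ii) *every nonempty closed invariant set of stocks other than $\{0\}$ contains $x^*$.*

*In particular, from every positive stock, each neighborhood of $x^*$ is reached with positive probability.*

*Proof.* Zero is a floor, and no floor exceeds $\bar x$. If floors $x_n$ increase to $x$, then $B(x)\subset B(x_n)$, so $x$ is a floor by continuity. Hence $x^*$ exists.

If $x>x^*$, then $x$ is not a floor and $B(x)\subset B(x^*)$. So, with positive probability,

$$x^*\le s(A(x^*),D)\le s(A(x),D)<x.\tag{5.2}$$

Letting $x\downarrow x^*$ proves (i).

Let $S$ be as in (ii). Lemma 5.1 with $\tilde x=\max S$ shows that $\max S\ge x^*$. If the least point of $S\cap[x^*,\bar x]$ exceeded $x^*$, then (5.2) would produce a smaller one. This proves (ii). The last assertion follows because $A$ is continuous, so the chain is Feller. ∎

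We now drop (3.4). The escapements form a Markov chain on $Y$ whose kernel $Q(y,\cdot)$ is the law of $A(s(y,D))$. Under (3.6), $Q$ is Feller although $A$ may jump. On $Y^o$ this holds because $A$ has only countably many discontinuities. At $0$, for an isolated stock, it holds because $0\le A(x)\le x$.

**THEOREM 5.2.** *Assume (3.1)–(3.3) and (3.6). Suppose that $0\le c<y'\le b$ and that $A(s(y',D))\ge y'$ almost surely. Then from every initial stock $x>0$, $P\{y_t>c\}>0$ for some $t$.*

*Proof.* Suppose that the escapements from $x$ never exceed $c$. Lower $c$ to the supremum of their supports. The Feller property gives $A(s(c,D))\le c<y'$ almost surely. Since $A$ is nondecreasing, $s(c,D)<s(y',D)$ almost surely. Hence, almost surely,

$$m(D)>c,\qquad s(y,D)\ge s(c,D)\quad\text{for }c\le y\le y'.\tag{5.3}$$

We show that the optimal plan from $x$ is also optimal in the envelope model. Let $f_a$ and $\hat f_a$ be the value functions of the two models when escapement is limited to $a\in[c,b]$. Then $f_a(x)=f(x)$ for all such $a$, and $\hat f_c=f_c$ by (5.3). The function $\hat f_a(x)$ is jointly concave in $(x,a)$.

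Let $a=c+\varepsilon\le y'$. Applying both Bellman operators to $\hat f_a$ gives

$$\sup_X|\hat f_a-f_a|\le\frac{\alpha}{1-\alpha}\sup_{y\le a}E\big[\hat f_a(\hat s(y,D))-\hat f_a(s(y,D))\big].\tag{5.4}$$

The integrand vanishes unless $m(D)<y$. If $c=0$, the right side is therefore zero for $\varepsilon<m_0$. If $c>0$ and $m(D)<y\le a$, concavity of $\hat s$ and (5.3) give

$$\hat s(y,D)\le(a/c)\,s(c,D)\le(a/c)\,s(y,D).$$

Since $\hat f_a$ is concave, nondecreasing, and nonnegative, the integrand is at most $(\varepsilon/c)\hat f(\bar x)$. Moreover $P\{m(D)<c+\varepsilon\}\to0$ as $\varepsilon\downarrow0$. In both cases the right side of (5.4) is $o(\varepsilon)$.

Thus the concave nondecreasing function $a\mapsto\hat f_a(x)$ has right derivative zero at $c$. It is constant, and $\hat f(x)=f(x)$. The original plan is feasible in the envelope model by (5.3), so it is optimal there. Since $\hat A$ is unique, the optimal escapements from $x$ in the envelope model never exceed $c$.

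Let $u$ be the essential infimum of $s(y',D)$. For $v>u$ we have $\hat A(v)\ge A(v)\ge y'$, so $\hat A(u)\ge y'$ by continuity. Then $\hat s(\hat A(u),D)\ge s(y',D)\ge u$ almost surely, and $u$ is a floor of the envelope model. Its largest floor $\hat x^*$ therefore satisfies $\hat A(\hat x^*)\ge y'>c$. By Theorem 5.1, every neighborhood of $\hat x^*$ is reached from $x$ with positive probability. This is a contradiction. ∎

## 6. Accumulation under an Optimal Policy

Call the escapement chain *stable* if it has at most one stationary law on $Y^o$ and the following statements hold.

(A) If there is no such law, the stock is isolated and $y_t\to0$ in probability.

(B) If $\mu$ is such a law, then for each $y\in Y$ there is $h(y)\in[0,1]$ such that $Q^t(y,\cdot)$ converges weakly to $h(y)\mu+(1-h(y))\delta_0$.

(C) If $S\subset Y^o$ is a nonempty compact invariant set, then $\mu$ exists and $Q^t(y,\cdot)\to\mu$ in total variation, at a geometric rate uniform over $y\in S$.

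Statement (C) applies to $S=Y$ when the stock is not isolated. Convergence of the stock follows from that of the escapement through (1.1). The first lemma is a standard regeneration argument.

**LEMMA 6.1.** *Assume (3.5). Suppose that $Q$ is Feller and that, for every $k\ge1$, $Q^k$ has at most one invariant law on $Y^o$. Then the chain is stable. In (B), the set $\{h=0\}$ is closed and invariant, and it contains no point of $Y^o\cap\operatorname{supp}\mu$.*

*Proof.* Cover $Y^o$ by countably many relatively open sets $U\subset Y^o$ on each of which $Q(y,\cdot)\ge\varepsilon_U\nu_U$, where $\varepsilon_U>0$ and $\nu_U$ is a probability measure. At each visit to $U$, declare a success with probability $\varepsilon_U$ and then draw the next state from $\nu_U$. The successes form a delayed, possibly terminating, renewal process. Call $U$ *positive* if its cycles have finite mean. We use the renewal theorem and its consequence for regenerative processes (Asmussen 2003, Chapters I and VI).

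If $U$ is not positive, then $Q^t(y,U)\to0$ for all $y$. If no set is positive, there is no stationary law on $Y^o$, and compactness gives (A).

Suppose $U$ is positive, with period $k$. For $0\le j<k$, the laws $\nu_UQ^{nk+j}$ converge in total variation to $Q^k$-invariant laws on $Y^o$. Exactly one of these $k$ limits charges $U$. Hence $k=1$, and the limit is the unique stationary law $\mu$ on $Y^o$.

Let $H_U$ be the event of infinitely many visits to $U$, and let $h_U(y)$ be its probability from $y$. For positive $U$ and $V$, the identity $Qh_V=h_V$ gives

$$\nu_U(h_V)=\mu(h_V)=\nu_V(h_V)=1.$$

So the events $H_U$ for positive $U$ agree almost surely with one event $H$. Let $h(y)$ be its probability. Conditionally on $H$, the law of $y_t$ tends to $\mu$. Off $H$, the probability of being in any given $U$ tends to zero, so $y_t\to0$ in probability. This proves (B).

The set $\{h>0\}$ consists of the points from which a positive set can be reached, so it is open. Its complement is invariant because $Qh=h$. Every $U$ that meets $\operatorname{supp}\mu$ is positive.

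On a set $S$ as in (C), necessarily $\mu$ exists and $h=1$. Fix a positive $U$. By compactness and the Feller property, a success occurs within a fixed number of steps with probability bounded below on $S$. The renewal probabilities are bounded below at all large lags. Hence $Q^n(y,\cdot)\ge\eta\nu_U$ on $S$ for some $n$ and $\eta>0$. This is Doeblin's condition, and it gives (C). ∎

Although individual shocks reverse order, two optimal processes cannot cross unless their supports meet.

**LEMMA 6.2.** *Assume (3.1), (3.3), and (3.6). If the stock is isolated, assume also that $A(x)>0$ for $x>0$. Consider two independent escapement chains started in $Y^o\cap[0,A(\bar x)]$. If at each date the supports of their laws have no common point in $Y^o$, then almost surely the chains never change order.*

*Proof.* Both chains stay in $Y^o\cap[0,A(\bar x)]$. Let $u<u'$ be their current states, and let $I$ and $I'$ be the supports of $s(u,D)$ and $s(u',D)$. These are nondegenerate intervals. By (4.2), $s(u,D)<s(u',D)$ with positive probability, so $\min I<\max I'$.

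If $\max I>\min I'$, then $I\cap I'$ contains a continuity point $x>0$ of $A$. The point $A(x)\in Y^o$ lies in the supports of both $Q(u,\cdot)$ and $Q(u',\cdot)$. For almost every pair $(u,u')$ this contradicts the hypothesis. So $\max I\le\min I'$, and order is preserved because $A$ is nondecreasing. Ties have probability zero by hypothesis. ∎

**THEOREM 6.1.** *Assume (3.1)–(3.3) and (3.5), together with either*

(a) *assumption (3.6); or*

(b) *assumption (3.4), with $x^*>0$ if the stock is isolated.*

*Then the escapement chain is stable. If it has a stationary law on $Y^o$, then $h(A(x))>0$ for every initial stock $x>0$.*

*Proof.* Fix $k$. In this proof an *ergodic law* is an ergodic $Q^k$-invariant law on $Y^o$. By ergodic decomposition and Lemma 6.1, stability follows if there is at most one.

The map $\mu\mapsto\mu Q$ permutes the ergodic laws, and distinct ergodic laws are mutually singular. If the supports of $\mu$ and $\mu'$ share a point of $Y^o$, then (3.5) shows that $\mu Q$ and $\mu'Q$ are not mutually singular. Therefore

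$$\text{the supports of distinct ergodic laws have no common point in }Y^o.\tag{6.1}$$

*Case (a).* Suppose an ergodic law exists. Averaging its $k$ images gives a stationary law on $Y^o$, with support $M$, say.

We first check the extra hypothesis of Lemma 6.2. Suppose the stock is isolated and $A(x)=0$ for some $x>0$. If $\min M>0$, this contradicts Theorem 5.2 with $c=0$ and $y'=\min M$. If $\min M=0$, the stationary law charges escapements so small that $s(y,D)<x$ with positive probability. It then charges $0$, which is also a contradiction.

Let $\mu\ne\mu'$ be ergodic laws, and start independent chains $y_t$ and $y'_t$ from them. By (6.1) and Lemma 6.2, they never change order. Put $F(v)=\mu[0,v)$. Conditioning on the second chain gives $F(y'_1)=F(y'_{k+1})$ almost surely. By ergodicity, $F$ is $\mu'$-almost surely a constant $e$. In the same way, $\mu'[0,v)$ is constant for $\mu$-almost every $v$.

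If $0<e<1$, then $\mu$ has mass $e$ below $\mu'$-almost every point and mass $1-e$ above. The function $\mu'[0,v)$ would then take both values $0$ and $1$ with positive $\mu$-probability. So $e$ is $0$ or $1$. One law lies entirely below the other, and the same ordering holds between $\mu Q$ and $\mu'Q$.

If $\mu Q\ne\mu$, it follows that the means of $\mu,\mu Q,\dots,\mu Q^k=\mu$ are strictly monotone, which is absurd. So every ergodic law is stationary and has an invariant support. Two distinct ones would have supports $M_1$ and $M_2$ with $\max M_1<\min M_2$, by (6.1). Some $x>0$ has $A(x)\in M_1$, since $s(y,D)>0$ almost surely for $y\in Y^o$. This contradicts Theorem 5.2 and proves stability.

Now let $\mu$ be the stationary law on $Y^o$, with support $M$. Suppose $h(A(x))=0$ for some $x>0$. The stock is then isolated. Let $S$ be the smallest closed invariant set containing $A(x)$. By Lemma 6.1, $h=0$ on $S$, and $S$ and $M$ have no common positive point.

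Start one chain at $c=\max S>0$ and an independent chain from $\mu$. The first tends to zero in probability, the second has law $\mu$ at every date, and they never change order. Hence $\mu[0,c)=0$. It follows that $c<\min M$, again contrary to Theorem 5.2.

*Case (b).* Let $y^*=A(x^*)$. Then $y^*\in Y^o$, because a floor $x^*$ with $A(x^*)=0$ must be zero when the stock is isolated.

An ergodic law $\mu$ generates a cycle of laws of the stock. The union of their supports is closed, invariant, and different from $\{0\}$. By Theorem 5.1(ii) one of these supports contains $x^*$, and by Theorem 5.1(i) they all do. So $y^*\in\operatorname{supp}\mu$, and (6.1) gives uniqueness.

Finally, $\{h>0\}$ is a neighborhood of $y^*$, and it is reached with positive probability from every positive stock. ∎

The condition $x^*>0$ holds whenever some nonempty closed invariant set of stocks omits zero, since its least point is a floor. The theorem does not cover an isolated stock for which $x^*=0$ and (3.6) fails.

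**COROLLARY 6.1.** *Let $G=g(x-y)$, where $g$ is continuous, nonnegative, concave, and strictly increasing. Let*

$$s(y,D)=\xi\,y\,e^{r(1-y/\kappa)}.$$

*Suppose that $(r,\kappa)$ has compact connected support in $(0,\infty)^2$, and that $\xi$ is independent of it and uniform on $[1-\delta,1+\delta]$, with $0<\delta<1$. Then the chain is stable.*

*If also $g'_+(0)<\infty$, $\alpha Ee^r>1$, and $(1-\delta)e^r>1$ on the support, then from every positive stock the escapement converges to the same law on $(0,b]$, geometrically in total variation.*

*Proof.* Take $b$ to be the largest value of the mode $\kappa/r$. Assumptions (3.1)–(3.3), (3.5), and (3.6) are immediate.

By (4.1) and the concavity of $g$, the function $f-g$ is nondecreasing. So $W-\alpha Eg(s(\cdot,D))$ is nondecreasing on $[0,m_0]$. The subtracted function is concave there, with slope $\alpha g'_+(0)Ee^r>g'_+(0)$ at zero. Hence $A(x)=x$ for small $x$.

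For all small $\varepsilon>0$, we have $s(y,D)\ge\varepsilon$ almost surely for $y\in[\varepsilon,b]$. So $[\varepsilon,b]$ is invariant, and (C) applies. ∎

There is no upper restriction on $r$. The corollary thus includes Ricker populations whose unharvested deterministic dynamics are periodic or chaotic.

**THEOREM 6.2.** *Assume (3.1), with $G$ differentiable in the interior of $K$, and let $\sigma=-G^{[2]}/G^{[1]}$. The following are equivalent:*

(i) *assumption (3.2);*

(ii) *for every $\alpha\in(0,1)$ and every growth law satisfying (3.3), (3.5), and (3.6), there is at most one stationary law on $Y^o$;*

(iii) *$\sigma(\lambda z)$ is nondecreasing in $\lambda>0$ for each interior $z$.*

*Proof.* Theorem 6.1 shows that (i) implies (ii). Note that $\sigma$ is continuous, and that $0<\sigma\le1$ by (3.7).

Suppose (iii) fails. Then there are $\rho>1$, $0<v_1<v_2$, and $\alpha\in(0,1)$ with

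$$\sigma(\rho v_2,v_2)<\alpha\rho<\sigma(\rho v_1,v_1).$$

Let $b=v_2+1$ and $\varphi(y)=\rho y+\varepsilon\sqrt{1+y}$. For small $\varepsilon>0$, the numbers $\alpha_i=\sigma(\varphi(v_i),v_i)/\varphi'(v_i)$ satisfy $0<\alpha_2<\alpha<\alpha_1<1$.

Consider deterministic growth $\varphi$. At discount factor $\alpha_i$, the constant plan $(\varphi(v_i),v_i)$ satisfies the Euler equation, so it is optimal by concavity. At discount factor $\alpha$, Lemma 4.1 therefore gives $A(\varphi(v_1))\le v_1$ and $A(\varphi(v_2))\ge v_2$. Both inequalities are strict, since equality would force the Euler equation to hold at $\alpha$.

Now let $s(y,D)=\xi\varphi(y)$, with $\xi$ uniform on $[1-\delta,1+\delta]$. This growth law satisfies (3.3)–(3.6), and $Y^o=Y$. The value function and the unique optimal policy are jointly continuous in $(x,\delta)$. For small $\delta>0$, both $[0,v_1]$ and $[v_2,b]$ are thus invariant, and each carries a stationary law. So (ii) implies (iii).

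Finally, assume (iii), and take $z,z'$ as in (3.2). By increasing $x$ slightly and passing to the limit, we may assume $G(z')<G(z)$. For $v\in[y,y']$, (3.7) gives

$$G(v,v)\le G(z')<G(z)\le G(x+v-y,v).$$

So a unique $w(v)>v$ satisfies $G(w(v),v)=G(z)$. The function $w$ is continuous, with $w(y)=x$, $w(y')>x'$, and $w'=\sigma(w,v)$ for $v>0$. For $\lambda\ge1$,

$$\frac{d}{dv}G(\lambda w,\lambda v)=\lambda G^{[1]}(\lambda w,\lambda v)\,[\sigma(w,v)-\sigma(\lambda w,\lambda v)]\le0.$$

Therefore $G(\lambda z')\le G(\lambda w(y'),\lambda y')\le G(\lambda z)$, which is (i). ∎

## 7. Effects of Discrete Shocks

In the Brock–Mirman model, uniqueness does not require any smoothness of the shocks. Without monotone growth, assumption (3.5) cannot be omitted from Theorem 6.1(b).

**THEOREM 7.1.** *For every $\alpha\in(0,1)$ there is a model satisfying (3.1)–(3.4), with $G=g(x-y)$, $g$ strictly concave, $s\ge1$, and a three-valued shock, whose escapement chain has infinitely many mutually singular stationary laws. Its unique minimal closed invariant set carries at least two stationary laws.*

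*Proof.* Let $b=13/4$. We construct a model whose optimal escapements satisfy $y_{t+1}=T_{D_t}(y_t)$, where

$$T_0(y)=(y+1)\wedge(7-2y),\qquad T_1(y)=\tfrac{25}{8}+\tfrac{y}{32},\qquad T_2(y)=y\wedge\tfrac{y+3}{2}.$$

On $Y$ their ranges are $[\frac12,3]$, $[\frac{25}8,b_1]$, and $[0,\frac{25}8]$, where $b_1=T_1(b)<b$. Choose $\gamma$ with $\max(\alpha,\frac34)<\gamma<1$. Put $\kappa=\gamma/\alpha$ and $\delta=(1-\gamma)/4$. The probabilities of the shocks are

$$\pi_0=(1-\gamma)\delta/8,\qquad\pi_1=\pi_0^2/36,\qquad\pi_2=1-\pi_0-\pi_1.$$

*Marginal values.* Consider the nonincreasing functions $q$ on $(0,b)$ with mean $1$ and oscillation at most $\delta$. They form a compact convex subset of $L^1$. Define

$$\Phi q=\gamma\,[\pi_0T_0'\cdot(q\circ T_0)+\pi_2\,q\circ T_2+q\circ T_1]-\pi_0y-r,$$

where the constant $r=r(q)$ makes the mean equal to $1$.

Each term is nonincreasing, so $\Phi q$ is strictly decreasing. The ranges of $T_1$ and $T_2$ have disjoint interiors, so the oscillation of $\Phi q$ is at most $\gamma\delta+8\pi_0=\delta$. The map $\Phi$ is continuous in $L^1$, and Schauder's theorem gives a fixed point $q$.

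We have $r>0$, because $\gamma(1-\delta)(1+\pi_2)-7\pi_0>1$. Put $\psi=\gamma\,q\circ T_1-\pi_0y-r$. Almost everywhere,

$$q=\gamma\pi_0T_0'\cdot(q\circ T_0)+\gamma\pi_2\,q\circ T_2+\psi.\tag{7.1}$$

Hence $\psi\ge1-\delta-\gamma(1+\delta)\ge2\delta$. Moreover, $\psi/(q\circ T_1)=\gamma-(\pi_0y+r)/(q\circ T_1)$ is strictly decreasing.

*Growth and utility.* Define

$$s(y,0)=1+\kappa T_0(y),\qquad s(y,2)=1+\kappa y,\qquad s(y,1)=1+\kappa b+\int_0^y\frac{\psi(v)\,dv}{\alpha\pi_1q(T_1v)}.$$

The last function is strictly concave, with bounded slope greater than $1$. So (3.3) and (3.4) hold.

Define $\chi$ on $[0,b_1]$ by $\chi(T_2y)=s(y,2)$ and $\chi(T_1y)=s(y,1)$ for $y\in Y$. Since $\chi(y)=1+\kappa y$ on $[0,3]$, we have $s(y,d)=\chi(T_dy)$ for all three shocks. The function $\chi$ is Lipschitz, with slope at least $\kappa>1$. Thus $c(y)=\chi(y)-y$ is positive and strictly increasing.

Set $g'(c(y))=q(y)$. Extend $g'$ to a bounded, positive, strictly decreasing function on $[0,\infty)$, and let $g(0)=0$.

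*Optimality.* Let $W(y)=W_0+\int_0^yq$, and define $f$ by the maximum in (4.1). For $y\in[0,b_1]$, the function $W$ at $y$ and the function $g$ at $c(y)$ have a common supergradient. So the maximizer at the stock $\chi(y)$ is $y$.

It follows that $f(\chi(y))=g(c(y))+W(y)$, whose derivative is $q\chi'$ almost everywhere. By (7.1), almost everywhere,

$$\frac{d}{dy}\,\alpha Ef(s(y,D))=\alpha\sum_d\pi_d\,q(T_dy)\,s^{[1]}(y,d)=q(y).$$

Since $\alpha<1$, we can choose $W_0$ so that $W=\alpha Ef(s(\cdot,D))$. Then $f$ is the value function, and $A(s(y,d))=T_d(y)$.

*Stationary laws.* For odd $N$, let $S_N$ be the countable set of rationals in $Y$ whose reduced denominator is $N2^k$ for some $k=k(y)\ge0$. Each $T_d$ maps $S_N$ into itself. Let $V=k+\ell$, where $\ell$ equals $\frac23$, $\frac13$, $0$, and $1/\pi_0$ on $[0,1)$, $[1,2)$, $[2,3]$, and $(3,b]$, respectively. When $k(y)\ge1$:

- $T_0$ lowers $V$ by at least $\frac13$, and by at least $\frac13+1/\pi_0$ if $y>3$;
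- $T_2$ leaves $V$ unchanged if $y\le3$, and raises it by at most $1$ if $y>3$;
- $T_1$ raises $V$ by at most $5+1/\pi_0$.

The expected change in $V$ is therefore at most $-\pi_0/3+6\pi_1/\pi_0=-\pi_0/6$, outside the finite subset of $S_N$ where $k=0$. By Foster's criterion, the mean return time to that finite set is finite. So every nonempty subset of $S_N$ that is preserved by the three maps carries a stationary law. The sets $S_N$ are disjoint, which proves the first assertion.

Iterates of $T_1$ converge to $100/31\in S_{31}$, and iterates of $T_2$ carry that point toward $3\in S_1$. Every nonempty closed invariant set contains both points. Hence there is a unique minimal such set, and it meets both $S_{31}$ and $S_1$. ∎

Theorem 6.1(iii) of Mendelssohn and Sobel gives one invariant law on each closed irreducible set when the iterates of the transition operator are equicontinuous. They infer equicontinuity from the continuity of $s$ and $A$. The example shows that this inference can fail even for an optimal policy.

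## 8. Extensions

Independence of the shocks can be relaxed when growth is concave and utility does not depend on the stock. Let $(\omega_t)$ be a stationary ergodic Markov chain on a standard Borel space $\Omega$, observed by the manager and independent of $(D_t)$. Any stationary ergodic sequence has this form when its history is taken as the state.

Let utility be $g(x_t-y_t,\omega_t)$, and let $x_{t+1}=s(y_t,\omega_{t+1},D_t)$. All functions are measurable, and total variation distance is normalized to be at most $1$. Assume:

**(8.1)** $g$ is bounded on $X\times\Omega$, and each $g(\cdot,\omega)$ is continuous, concave, and strictly increasing on $[0,\infty)$.

**(8.2)** $s$ takes values in $X_0=[\underline x,\bar x]$ with $\underline x>0$. For some $\kappa>0$, $s(y,\omega,d)+\kappa y^2/2$ is continuous and concave in $y$.

**(8.3)** For some $\varepsilon>0$ and every $\omega$, the laws of $s(y,\omega,D)$ and $s(y',\omega,D)$ are within distance $1-\varepsilon$ whenever $|y-y'|\le\varepsilon$.

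**THEOREM 8.1.** *Assumptions (8.1)–(8.3) imply that, for almost every path of the environment, the conditional laws of $x_t$ from any two initial stocks in $X_0$ approach each other in total variation at an exponential rate. The pair $(x_t,\omega_t)$ has a unique stationary law with the given marginal on $\Omega$. When the environment starts from that marginal, the law of the pair converges to this stationary law in total variation.*

*Proof.* As in Section 4, $f(\cdot,\omega)$ is concave and strictly increasing, and $A(\cdot,\omega)$ is continuous and nondecreasing. We suppress $\omega$.

Drive all initial stocks in $X_0$ with the same shocks. At date $t$ the resulting stocks fill an interval $[\tilde x_t,x_t]$, and the escapements fill an interval $[\tilde y_t,y_t]$. We claim that $P\{y_n-\tilde y_n\le\varepsilon\}>0$ for some $n$.

Suppose not. Then the ratios $R_t=f'_+(\tilde x_t)/f'_-(x_t)$ are finite and at least $1$. Let $\rho_t$ be the essential infimum of $R_t$. Changing stock and escapement by the same amount shows that

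$$f'_-(x_t)\le W'_-(y_t),\qquad f'_+(\tilde x_t)\ge W'_+(\tilde y_t).\tag{8.4}$$

Let $\phi=f\circ s$ for the next realization of the shocks, and put $\gamma=1+\kappa\varepsilon^2/\bar x$.

If $s'_-(y_t)>0$, then $s$ maps $\tilde y_t$ to $\tilde x_{t+1}$ and $y_t$ to $x_{t+1}$. Also $s'_-(y_t)\le\bar x/\varepsilon$, so

$$s'_+(\tilde y_t)\ge s'_-(y_t)+\kappa\varepsilon\ge\gamma s'_-(y_t).$$

Hence $\phi'_+(\tilde y_t)\ge\gamma\rho_{t+1}\phi'_-(y_t)$. If instead $s'_-(y_t)\le0$, the same inequality holds because $\phi$ is concave and $\phi'_-(y_t)\le0$.

Taking conditional expectations and using (8.4) gives $\rho_t\ge\gamma\rho_{t+1}$ for all $t$. This is impossible, since $\rho_1<\infty$ and $\rho_t\ge1$. The claim is proved.

Condition on the environment. By (8.3), the largest distance between two laws of $x_{n+1}$ is at most

$$1-\varepsilon P\{y_n-\tilde y_n\le\varepsilon\mid\omega_1,\dots,\omega_n\}.$$

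For some $\eta>0$, this bound is below $1-\eta$ with positive probability. By the ergodic theorem, almost every environment path contains disjoint blocks of this kind with positive frequency. The largest distance is submultiplicative over successive blocks, so it decays exponentially.

The same argument backward in time shows that the conditional law at date $0$ converges as the starting date tends to $-\infty$. The limit depends only on the environment up to date $0$, and it defines a stationary law for the pair. Averaging the distance bound over environments gives uniqueness and convergence. ∎
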